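\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,booktabs}
\usepackage[linesnumbered,ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ker}{\mathrm{Ker}}
\newcommand{\ZLIP}{\ensuremath{\Z\mathrm{LIP}}}
\newcommand{\HLIP}{\ensuremath{\Z\mathrm{LIP}_{\one}}}

\begin{document}
\title{REBUILD: Recovering a Team from Its Random Walk Kernel Is Equivalent to Lattice Isomorphism}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
{\em Team Reconstruction}: given the walk counts through which a random walk graph kernel sees a team of $t$ people with $l\ge2$ skills, find a team with those counts. This is the pre-image problem of the kernel that Li, Pi, Wu and Tong proposed for replacing subteams. We determine its average-case complexity. For teams with wide Gaussian integer weights, it is polynomial-time equivalent to the worst case of finding an orthonormal basis in a rotated copy of $\Z^{t/l}$, a problem from lattice cryptography. For the uniform start vector the lattice comes with the sum of that basis as a hint, and for a weighted start vector it comes with no hint. The reduction to the lattice problem also holds for almost every unweighted team, and for every team after random edge noise. It rests on a sharp threshold: walks of length $2\log_l t+O(1)$ determine such a team, whereas for polynomially bounded weights, walks shorter by $O(\log\log t)$ do not. Finally, we exhibit teams for which, even when the remaining members are known, recovering the ties of one member of a missing subteam of size $s$ is equivalent to the hinted lattice problem in dimension $s$.
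\end{abstract}

\section{Introduction}
When members leave a team, a natural goal is to replace them so that the team looks as it did before. Li et al.~\cite{teamrep} measured this resemblance by a random walk graph kernel. Li, Pi, Wu and Tong~\cite{reform} extended the approach to whole subteams, using a kernel whose edge labels record the pairs of skills that two collaborators combine. Their method assumes that this kernel captures both the skills and the structure of a team.

A random walk kernel sees a team only through its walk counts, one for each sequence of labels. Two questions therefore lie beneath the method. How long must the walks be before their counts pin down the team? And once they do, can the team be found? The second question is the \emph{pre-image problem} of the kernel~\cite{bakir}, which we call \textit{Team Reconstruction}.

Inferring a graph from path frequencies is NP-hard in the worst case~\cite{akutsu}, but this says little about typical graphs. A recent theorem of Xiang~\cite{xiang} implies that almost every graph on $t$ vertices is determined by its walk counts of length up to $2t$. That is a statement of uniqueness, and it leaves the cost of finding the graph open.

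We show that this cost is governed by the \emph{lattice isomorphism problem for $\Z^m$}: given a rotated copy of $\Z^m$, find an orthonormal basis of it. The fastest algorithms we know for this problem take exponential time, and cryptosystems have been built on its hardness~\cite{dvw,bgps}. The connection runs as follows. Walk counts are inner products of integer vectors. For a typical team these vectors generate all of $\Z^t$, so the counts present $\Z^t$ in an unknown basis. The members of the team are exactly the unit vectors of this lattice. Conversely, the counts of a random team can be computed inside any given copy of the lattice without knowing its unit vectors.

The main difficulty is to prove that walk vectors span the space after only $\log_l t+O(1)$ steps, and that they generate $\Z^t$ and not a sublattice. Our contributions are:
\begin{itemize}
\item \textbf{Sharp Walk Length.} The length needed to determine a randomly perturbed team is $(2+o(1))\log_l t$ (Theorem~\ref{thm:length}).
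\item \textbf{Algorithm.} \textsc{REBUILD} recovers such a team in polynomial time, given one lattice oracle call per skill (Lemma~\ref{lem:alg}).
\item \textbf{Equivalence.} Any algorithm that reconstructs a noticeable fraction of Gaussian teams solves the lattice problem in the worst case (Theorem~\ref{thm:equiv}). This is our main result.
\item \textbf{Subteams.} The equivalence persists when only a subteam is unknown, and even when only one of its members is sought (Theorem~\ref{thm:sub}).
\end{itemize}

\section{Problem definition}
\begin{table}[ht]
\caption{Table of Symbols}
\centering
\begin{tabular}{ll}
\toprule
Symbol & Definition\\ \midrule
$G=(A,L,x)$ & A team: weights, skills, start vector\\
$t,\ l,\ s$ & Team size, number of skills, subteam size\\
$V_a,\ t_a$ & The members with skill $a$, and their number\\
$D_a$ & The coordinate projection onto $V_a$\\
$Y_e$ & The weight matrix of the skill pair $e$\\
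$n_G(w)$ & The walk count of the word $w$\\
$v_\alpha$ & The walk vector of the skill sequence $\alpha$\\
$B,\ \Gamma=B^TB$ & A hidden lattice basis and its Gram matrix\\
\bottomrule
\end{tabular}
\end{table}

We work with three kinds of objects.
\begin{enumerate}
\item A \emph{team} $G=(A,L,x)$ consists of a symmetric $t\times t$ weight matrix $A$ and a $t\times l$ skill matrix $L$, both with non-negative integer entries, and a positive integer start vector $x$. The kernel of~\cite{reform} has $x=\one$, and that of~\cite{svn} allows any $x$. Two teams are \emph{isomorphic} if they differ by a renaming of members.

\item For a skill pair $e=\{a,b\}$, where $a=b$ is allowed, put
\[
Y_e=\max\big(L[:,a]L[:,b]^T,\ L[:,b]L[:,a]^T\big)\odot A ,
\]
with maximum and product taken entrywise. The \emph{walk count} of a word $w=e_1\cdots e_k$ is
\[
n_G(w)=x^TY_{e_k}\cdots Y_{e_1}x .
\]
The \emph{$K$-profile} of $G$ lists these counts for $0\le k\le K$. It \emph{determines} $G$ if every team with $t$ members and the same $K$-profile is isomorphic to $G$.

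\item A team is \emph{single-skill} if every row of $L$ is a unit vector. Fix constants $l\ge2$, $\beta>0$, $0<\epsilon<1/2$ and $\kappa\ge1$. A \emph{smoothed team} is a random single-skill team with all $t_a\ge\beta t$ and
\[
A=A^0+\xi .
\]
Here $A^0$ is any fixed weight matrix. The noise $\xi$ is symmetric with zero diagonal, and its entries above the diagonal are independent bits with means in $[\epsilon,1-\epsilon]$. The entries of $x$ are odd, and those on $V_1$ have greatest common divisor $1$. The entries of $A^0$ and $x$ are at most $2^{t^\kappa}$.
\end{enumerate}
Smoothed teams include $G(t,p)$ for constant $p$, dense stochastic block models, and any simple graph whose pairs are flipped with probability $\epsilon$. Asymptotic notation refers to $t\to\infty$ and may depend on the fixed constants.

Let $c>0$ be a decay factor for which the kernel converges, and let $W_w$ be the product of the skill pair relevances along $w$. Expanding the inverse in the kernel of~\cite{reform} gives, up to the normalization of the start vectors,
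\begin{equation}\label{eq:ker}
\Ker(G,G')=\sum_w c^{|w|}\,W_w\,n_G(w)\,n_{G'}(w).
\end{equation}
The walk counts are thus the features of the kernel.

\begin{problem}[Team Reconstruction]
\textbf{Given:} $t$ and the $K$-profile of a team. \textbf{Find:} any team with $t$ members and this $K$-profile.
\end{problem}

\begin{problem}[Lattice Isomorphism, \ZLIP]
\textbf{Given:} $\Gamma=B^TB$ for an unknown $B\in GL_m(\Z)$. \textbf{Find:} an integer $m\times m$ matrix $B'$ with $B'^TB'=\Gamma$.
\end{problem}

In the variant \HLIP, the vector $B^{-1}\one$ is also given. The lattice vectors orthogonal to this hint form a copy of the root lattice of type $A_{m-1}$. In both variants a solution is easy to verify. It equals $B$ up to the order and signs of the rows, since an integer orthogonal matrix is a signed permutation matrix.

\section{Proposed Methodology}
We first give a deterministic condition under which a profile determines a team. We then show that smoothed teams satisfy it at the optimal length, and turn the proof into an algorithm.

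\subsection{Walk Vectors}
Let $G$ be single-skill, with members ordered by skill. Then $Y_{\{a,a\}}=D_aAD_a$, and $Y_{\{a,b\}}=D_aAD_b+D_bAD_a$ for $a\ne b$. A skill sequence $\alpha=(a_0,\dots,a_k)$ has \emph{length} $k$ and \emph{walk vector}
\[
v_\alpha=D_{a_k}AD_{a_{k-1}}A\cdots AD_{a_0}x .
\]
Call $\alpha$ and $v_\alpha$ \emph{pinned} if two consecutive skills of $\alpha$ are equal. In that case
\begin{equation}\label{eq:pin}
v_\alpha=Y_{\{a_{k-1},a_k\}}\cdots Y_{\{a_0,a_1\}}x .
\end{equation}
To see this, start at the factor $D_aAD_a$ and move outward in both directions, using $Y_{\{a,b\}}D_a=D_bAD_a=D_bY_{\{a,b\}}$. Inner products of pinned vectors are therefore walk counts.

We call a single-skill team \emph{$h$-generated} if:
\begin{itemize}
\item[(G1)] its pinned vectors of length at most $h$ span $\Q^t$;
\item[(G2)] its pinned vectors of all lengths generate the group $\Z^t$;
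\item[(G3)] each member has a tie of positive weight to a member with the same skill.
\end{itemize}

\begin{lemma}\label{lem:rigid}
\textsc{Rigidity.} An $h$-generated team is determined by its $(2h+1)$-profile.
\end{lemma}

\begin{proof}
Let $G'=(A',L',x')$ have $t$ members and the same profile. It need not be single-skill. By (G1), there is an invertible matrix $P$ whose columns are pinned vectors of length at most $h$. Form $P'$ from the same words~\eqref{eq:pin} in $G'$. Equality of the profiles gives
\[
P'^TP'=P^TP,\quad P'^TY'_eP'=P^TY_eP,\quad P'^Tx'=P^Tx .
\]
Hence $Q=P'P^{-1}$ is orthogonal, $Y'_e=QY_eQ^T$ for all $e$, and $x'=Qx$. So $Q$ maps every vector~\eqref{eq:pin}, of any length, to the corresponding vector of $G'$, which is integral. By (G2), $Q$ is an integer matrix and hence a signed permutation. Since $x$ and $x'$ are positive, it is a permutation. After renaming, $Y'_e=Y_e$ and $x'=x$.

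Let $i\in V_a$, and let $j\in V_a$ be tied to $i$. From $Y'_{\{a,a\}}[i,j]>0$ we get $A'[i,j]L'[i,a]L'[j,a]>0$. For $b\neq a$, the equation $Y'_{\{a,b\}}[i,j]=0$ then forces $L'[i,b]=0$. Thus $i$ has only skill $a$ in $G'$, at some level $\ell_i\ge1$, and $A[i,j]=\ell_i\ell_jA'[i,j]$ for all $i,j$. Now $\ell_i$ divides row $i$ of $A$, so it divides coordinate $i$ of every pinned vector. By (G2), $\ell_i=1$.
\end{proof}

{\em Remark.} Integrality is essential. Conjugating $A$ by any rotation that preserves the skill classes and fixes $x$ leaves all counts unchanged. Reconstruction amounts to finding the rotation that makes the weights integers.

\subsection{The Threshold for the Walk Length}
From now on put
\begin{equation}\label{eq:h}
h=2\big\lceil\tfrac12\log_l t\big\rceil+2\lceil1/\beta\rceil+4 .
\end{equation}

\begin{lemma}\label{lem:span}
\textsc{Short walks span.} A smoothed team satisfies (G1) with probability $1-e^{-\Omega(t^{2/5})}$.
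\end{lemma}

\begin{lemma}\label{lem:int}
\textsc{Walks generate the lattice.} A smoothed team satisfies (G2) with probability $1-e^{-\Omega(t)}$.
\end{lemma}

Both lemmas are proved in the Appendix. For the first, we fix a vector $z$ that might be orthogonal to all short walk vectors. We grow one tree of walk vectors from $z$ and one from $x$, each with about $\sqrt t$ leaves. Joining their leaves produces $t$ fresh random bits, enough for a union bound over $z$. For the second, we show that an invariant subspace modulo any prime would let many noise bits be computed from few parameters.

\begin{theorem}\label{thm:length}
\textsc{Sharp walk length.} Let $G$ be a smoothed team.
\begin{itemize}
\item[(a)] With probability $1-e^{-\Omega(t^{2/5})}$, $G$ is $h$-generated. It is then determined by its profile of length $2h+1=2\log_lt+O(1)$.
\item[(b)] Suppose the entries of $A^0$ and $x$ are at most $t^\kappa$. There is a constant $C$ such that for $K\le2\log_lt-2\log_l\log t-C$, the $K$-profile determines $G$ with probability only $e^{-\Omega(t^2)}$.
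\end{itemize}
\end{theorem}

\begin{proof}
(a) Condition (G3) fails with probability at most $t(1-\epsilon)^{\beta t-1}$. Apply Lemmas~\ref{lem:rigid}--\ref{lem:int}.

(b) Each walk count is a sum of numbers $x^Tv_\alpha$ with $\alpha$ of the same length. There are $O(l^K)$ sequences of length at most $K$, and each gives an integer between $0$ and $t^{O(\log t)}$. So $G$ has at most $\exp(O(l^K\log^2t))$ possible profiles. This is at most $e^{\epsilon t^2/8}$ when $C$ is large. A profile determines at most one isomorphism class, and each class has probability at most $t!\,e^{-\epsilon\binom t2}$. Multiplying the two bounds proves the claim.
\end{proof}

With one skill, the same count shows that an unweighted random team needs length $\Omega(t/\sqrt{\log t})$. A second skill thus shortens the necessary walks exponentially.

\subsection{REBUILD: From Counts to a Lattice}
For $K=O(\log t)$, a $K$-profile has polynomially many entries. Algorithm~\ref{alg} converts it into lattice instances. The algorithm never sees the matrix $P$ in line~1, only inner products of its columns.

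\begin{algorithm}
\caption{REBUILD: Team Reconstruction}\label{alg}
\SetKwInOut{Input}{Input}
\SetKwInOut{Output}{Output}
\Input{The $(2h+1)$-profile of an $h$-generated team}
\Output{An isomorphic team}
For each skill $a$, choose a maximal set of pinned sequences of length at most $h$ ending in $a$ with nonsingular Gram matrix. Let $P$ have their vectors as columns, grouped by skill\;
Read $\Gamma_0=P^TP$, $P^TAP$ and $P^Tx$ from the profile\;
$M\leftarrow\Gamma_0^{-1}P^TAP$, \ $y\leftarrow\Gamma_0^{-1}P^Tx$\;
$\Lambda\leftarrow\Z^t+\sum_a\Z D_ay$\;
Repeat $\Lambda\leftarrow\Lambda+\sum_aD_aM\Lambda$ until $\Lambda$ is stable\;
Take a block diagonal basis $C$ of $\Lambda$, and set $\Gamma\leftarrow C^T\Gamma_0C$, \ $\hat x\leftarrow C^{-1}y$\;
Solve \ZLIP\ for each block of $\Gamma$, obtaining a block diagonal $B'$\;
Negate rows of $B'$ so that $B'\hat x>0$\;
\textbf{return} weights $B'C^{-1}MCB'^{-1}$, start vector $B'\hat x$, and skill $a$ on block $a$.
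\end{algorithm}

\begin{lemma}\label{lem:alg}
\textsc{Correctness and time of REBUILD.} Algorithm~\ref{alg} is correct. It runs in polynomial time apart from one \ZLIP\ call in each dimension $t_a$. If $x=\one$, calls to \HLIP\ suffice.
\end{lemma}

\begin{proof}
By (G1), $P$ is invertible and block diagonal, so it commutes with each $D_a$. Line~2 is possible by~\eqref{eq:pin} and $A=\sum_eY_e$. We have $M=P^{-1}AP$ and $y=P^{-1}x$.

Throughout line~5, $\Lambda$ is a direct sum over the skills and lies between $\Z^t$ and $P^{-1}\Z^t$. Each enlargement at least halves its index in $P^{-1}\Z^t$, so there are at most $\log_2|\det P|$ enlargements. All denominators divide $\det\Gamma_0$, so each round takes polynomial time using Hermite normal forms~\cite{kb}. The final lattice contains every $P^{-1}v_\alpha$, and by (G2) it equals $P^{-1}\Z^t$.

Hence $B=PC$ is block diagonal and unimodular, with $\Gamma=B^TB$ and $\hat x=B^{-1}x$. When $x=\one$, the blocks of $\hat x$ are the required hints. Line~7 returns $B$ up to a signed permutation within blocks, and line~8 removes the signs. So $B'=\Pi B$ for a permutation $\Pi$, and the output is $\Pi A\Pi^T$ with start vector $\Pi x$.
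\end{proof}

Bennett et al.~\cite{bgps} solve \ZLIP\ in time $2^{m/2+o(m)}$. A smoothed team with equal skill classes can therefore be reconstructed in time $2^{t/(2l)+o(t)}$, whereas there are $2^{\Theta(t^2)}$ graphs to try.

\section{Theoretical Evaluation}
We evaluate \textsc{REBUILD} by proofs rather than experiments, and address two questions:
\begin{itemize}
\item \textit{Can another algorithm avoid the lattice problem?} We show that on Gaussian teams none can.
\item \textit{Does it help to know the remaining team?} We show that the dimension drops to the size of the subteam, but the problem stays the same.
\end{itemize}

\subsection{Gaussian Teams}
Let $t=lm$, with $m$ members per skill, and let $\sigma$ be an integer with $t^2\le\sigma\le2^{t^{O(1)}}$. A \emph{Gaussian team of width $\sigma$} has weights
\[
A=t\sigma\,xx^T+N,
\]
where $N$ is a symmetric integer matrix, independent of $x$, drawn with probability proportional to $\exp(-\pi\|N\|_F^2/\sigma^2)$. The entries of $N$ on and above the diagonal are independent, so members have loops. There are two variants.
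\begin{itemize}
\item \textit{Uniform start.} Here $x=\one$. We pair this variant with \HLIP.
\item \textit{Weighted start.} The $x_i$ are independent positive odd integers, with $\Pr[x_i=n]$ proportional to $\exp(-\pi n^2/\sigma^2)$. We pair this variant with \ZLIP.
\end{itemize}
By Gaussian tail bounds, all $|N_{ij}|\le t\sigma/2$ and all $x_i\le t\sigma$, except with probability $e^{-\Omega(t^2)}$. In particular $A$ is then positive. We condition on $A\ge0$, which has a negligible effect on the distribution.

\begin{lemma}\label{lem:gauss}
A Gaussian team is $h$-generated, with $\beta=1/l$ in~\eqref{eq:h}, with probability $1-e^{-\Omega(t^{2/5})}$.
\end{lemma}

\begin{proof}
Condition on $x$, on the diagonal of $A$, and on $A^0_{ij}=2\lfloor A_{ij}/2\rfloor$ for $i\ne j$. Within the range above, consecutive values of $N_{ij}$ have probability ratio $e^{O(t/\sigma)}=1+o(1)$. The remaining bits are therefore independent with means in $[1/3,2/3]$.

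It remains to check the divisor condition for a weighted start. One coordinate of $x$ on $V_1$ has $t^{O(1)}$ prime factors, all odd. Any other coordinate is divisible by a given odd prime with probability at most $1/2$, because each multiple $n$ is less likely than the non-multiple $n-2$. So the condition fails with probability $e^{-\Omega(t)}$. Apply Theorem~\ref{thm:length}(a).
\end{proof}

We use the following sampler~\cite{gpv}, \cite[Lemma 2.3]{blprs}. Let a lattice of dimension $n$ have a basis of vectors of length at most $b$, and let $\sigma\ge b\sqrt{\ln(2n+4)/\pi}$. In polynomial time one can sample a point $y$ of any given coset with probability proportional to $e^{-\pi\|y\|^2/\sigma^2}$, up to exponentially small error. The sampler needs only the Gram matrix, and it returns coordinates in the basis~\cite{dvw}.

\subsection{The Equivalence}
\begin{theorem}\label{thm:equiv}
\textsc{Reconstruction is lattice isomorphism.} Fix $l\ge2$ and either variant of Gaussian teams, and let $K=2h+1$.
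\begin{itemize}
\item[(a)] Given an oracle for the paired lattice problem in dimension $m=t/l$, Team Reconstruction can be solved in polynomial time with probability $1-e^{-\Omega(t^{2/5})}$.
\item[(b)] Suppose an algorithm solves Team Reconstruction at width $\sigma$ in time $T$ with probability $\delta\ge e^{-t^{1/3}}$. Then the paired lattice problem in dimension $m$ can be solved with probability $2/3$ in time $(T+1)\,t^{O(1)}/\delta$, on \emph{every} input with $\max_i\Gamma_{ii}\le\sigma/t^2$.
\item[(c)] For $\sigma=t^22^m$, some polynomial-time algorithm reconstructs an inverse polynomial fraction of Gaussian teams if and only if the paired lattice problem has a randomized polynomial-time algorithm on all inputs.
\end{itemize}
\end{theorem}

\begin{proof}
Part (a) follows from Lemmas~\ref{lem:alg} and~\ref{lem:gauss}.

For (b), let $\Gamma_1=B_1^TB_1$ be the input. Put $B=B_1\oplus I_{t-m}$ and $\Gamma=B^TB$. We know $\Gamma$ but not $B$. We build a Gaussian team in the coordinates given by $B$.

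\textsc{Start vector.} For a uniform start, the hint gives $\hat x=B^{-1}\one$. For a weighted start, solve $\Gamma\chi\equiv\operatorname{diag}(\Gamma)\pmod2$. Since $\operatorname{diag}(\Gamma)\equiv B^T\one$, we have $B\chi\equiv\one\pmod 2$. Sample $\hat x\in\chi+2\Z^t$ with probability proportional to $\exp(-\pi\hat x^T\Gamma\hat x/\sigma^2)$. Then $B\hat x$ has independent Gaussian odd coordinates. Negating rows of $B$ does not change $\Gamma$, so we may assume $B\hat x>0$. In both variants, $x=B\hat x$ has the required law.

\textsc{Weights.} The map $\hat N\mapsto B\hat NB^T$ is a bijection on symmetric integer matrices, and
\[
\|B\hat NB^T\|_F^2=\operatorname{tr}(\hat N\Gamma\hat N\Gamma).
\]
We thus know the Gram matrix of the lattice of symmetric integer matrices in the basis formed by $b_ib_i^T$ and $b_ib_j^T+b_jb_i^T$, where the $b_i$ are the columns of $B$. These basis elements have length at most $2\sigma/t^2$, so the sampler applies. Sample $\hat N$ and set $\hat A=t\sigma\hat x\hat x^T+\hat N$. Up to statistical distance $e^{-\Omega(t)}$, the matrix $A=B\hat AB^T$ and the vector $x$ form a Gaussian team $G$.

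\textsc{Counts.} The matrix $B$ commutes with every $D_a$. So $Y_e=B\hat Y_eB^T$, where $\hat Y_e$ consists of the corresponding blocks of $\hat A$. Consequently
\begin{equation}\label{eq:sim}
n_G(e_1\cdots e_k)=\hat x^T\Gamma\,\hat Y_{e_k}\Gamma\cdots\hat Y_{e_1}\Gamma\,\hat x .
\end{equation}
We compute the profile by~\eqref{eq:sim} and run the algorithm on it. We can likewise compute each $\hat v_\alpha=B^{-1}v_\alpha$.

\textsc{Extraction.} For large $t$, with probability at least $\delta/2$, the algorithm succeeds and $G$ is $h$-generated. By Lemma~\ref{lem:rigid}, its output $G'$ is then isomorphic to $G$. Choose $m$ pinned sequences of length at most $h$, ending in skill $1$, whose vectors $\hat v_\alpha$ are independent. Restricted to $V_1$, they form an invertible matrix $\hat P$. The same sequences in $G'$ give the matrix $P'=\Pi B_1\hat P$ for a permutation $\Pi$. Hence $P'\hat P^{-1}=\Pi B_1$ solves the lattice instance. Solutions can be verified, so $O(1/\delta)$ repetitions suffice.

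For (c), first apply LLL reduction~\cite{lll}. All successive minima of $\Z^m$ equal $1$, so the reduced Gram matrix has $\Gamma_{ii}\le2^{m-1}$. Transform the hint accordingly, and use (a) and (b).
\end{proof}

Part (b) applies already to polynomial widths, where it covers lattice instances with polynomially bounded entries. Longer walks do not help, since~\eqref{eq:sim} gives every count. Exact kernel values $\Ker(G,G')$ for teams $G'$ chosen by the algorithm do not help either. The reduction can compute them from the matrices $\hat Y_e\Gamma=B^{-1}Y_eB$.

\subsection{A Missing Subteam}
We now return to the setting of~\cite{reform}, with $x=\one$ and no need for loops. Let the remaining team $G_R$ be any $h$-generated team on $r$ members, with $h=O(\log r)$ and weights of polynomial bit length. For example, almost every unweighted single-skill team will do.

Add a subteam $S$ of size $2\le s\le r/16$ whose members share one new skill, and put $t=r+s$. Distinct members of $S$ are joined with weight $1$. Their ties to $R$ are
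\[
X=A[S,R]=t\sigma\one\one^T+N .
\]
The entries of $N$ are independent, with $\Pr[N_{ij}=n]$ proportional to $e^{-\pi n^2/\sigma^2}$. The range of $\sigma$ and the conditioning on $A\ge0$ are as before.

\begin{theorem}\label{thm:sub}
\textsc{Subteam reconstruction.} Suppose $G_R$ and the $(2h+3)$-profile of the whole team are given.
\begin{itemize}
\item[(a)] Polynomial time and one \HLIP\ call in dimension $s$ recover $X$ up to the order of its rows, with probability $1-e^{-\Omega(t)}$.
\item[(b)] Suppose an algorithm, in time $T$ and with probability $\delta\ge e^{-t^{1/3}}$, outputs either a team with this profile or a single row of $X$. Then, given $G_R$, one can solve \HLIP\ in dimension $s$ with probability $2/3$ in time $(T+1)\,t^{O(1)}/\delta$, on every input with $\max_i\Gamma_{ii}\le\sigma/t^2$.
\end{itemize}
\end{theorem}

\begin{proof}
We first show that the columns of $X$ generate $\Z^s$, treating the primes in two stages as in~\cite{nw}. Condition as in Lemma~\ref{lem:gauss}. Over any field, a column then lies in a given proper subspace with probability at most $2/3$. By a Chernoff bound, $\lfloor r/2\rfloor$ columns span the space except with probability $e^{-\Omega(t)}$. Apply this over $\Q$ to the first half of the columns. We get a nonzero $s\times s$ minor, which has $t^{O(1)}$ prime factors. Then apply it modulo each of these primes to the second half. Now $X$ has rank $s$ modulo every prime, as required.

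Pinned vectors of $G_R$ are pinned vectors of the whole team, and appending the new skill multiplies them by $X$. So the whole team is $(h+1)$-generated with probability $1-e^{-\Omega(t)}$.

(a) Run \textsc{REBUILD}, using for the old skills only sequences that stay in $R$. The corresponding blocks of $P$ can be computed from $G_R$. Take the blocks of $PC$ as the blocks of $B'$ there. Only the block of $S$ needs the oracle.

(b) Let $\Gamma_1=B_1^TB_1$ and $\hat x=B_1^{-1}\one$ be the input. Sample the columns of $\hat N$ from the Gaussian with form $\Gamma_1$, and set
\[
\hat X=t\sigma\hat x\one^T+\hat N,\qquad \hat A[S,S]=\hat x\hat x^T-\Gamma_1^{-1}.
\]
Then $X=B_1\hat X$ has the required law, and $B_1\hat A[S,S]B_1^T=\one\one^T-I$. We compute the profile by~\eqref{eq:sim}. If the algorithm returns a team, we extract $B_1$ as in Theorem~\ref{thm:equiv}.

If it returns row $i$ of $X$, solve $b\hat X=X[i,:]$. Since $\hat X$ has rank $s$, this gives row $i$ of $B_1$. A candidate $b$ is a row of $B_1$ up to sign exactly when it is integral and $b\Gamma_1^{-1}b^T=1$, so it can be checked. Permuting the rows of $X$ changes neither their law nor the input of the algorithm. Hence all rows are equally likely to be found, and $O(s\log s/\delta)$ repetitions find them all.
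\end{proof}

\subsection{Scope}
If all relevances are positive, \eqref{eq:ker} shows that the kernel distance between two teams of equal size is zero exactly when all their counts agree. By Theorem~\ref{thm:length}, a replacement in a typical team is then at distance zero only if it restores the team up to isomorphism. This holds in every surrounding network. We do not address the approximability of maximizing the kernel over a given pool of candidates.

Three questions remain open. For unweighted teams we prove the reduction to the lattice problem, but not its converse. We know neither a faster algorithm for \HLIP\ than for \ZLIP\ nor a reduction from \ZLIP\ to \HLIP, so the uniform start is tied only to the hinted problem. Finally, the two bounds in Theorem~\ref{thm:length} differ by $O(\log\log t)$.

\section{Related work}
\textbf{Team Replacement and Graph Kernels.} Kernel-based replacement was introduced in~\cite{teamrep} and extended to subteams in~\cite{reform}. G\"artner et al.~\cite{gartner} showed that any kernel separating all graphs is as hard to compute as graph isomorphism. Kriege~\cite{kriege} compared walk kernels with Weisfeiler--Leman refinement. The pre-image problem for graph kernels was studied heuristically in~\cite{bakir}, and in the worst case for path frequencies in~\cite{akutsu}. We know of no earlier average-case characterization.

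\textbf{Graphs Determined by Walks.} The closest uniqueness result is Xiang's theorem that almost all graphs are determined by their generalized spectrum~\cite{xiang}. Almost all graphs are controllable~\cite{ot}, and the generalized spectrum of such a graph is determined by its walk counts of length up to $2t$. Our proofs do not use these theorems. The step in Lemma~\ref{lem:rigid} that forces a rational orthogonal matrix to be integral follows Wang and Xu~\cite{wx}. Recovering operators from a matrix of counts is the classical realization method for weighted automata~\cite{schutz}. Words of logarithmic length are known to suffice for generic hidden Markov models~\cite{hgkd} and generic matrices~\cite{ks}, but genericity gives no information about random zero-one matrices.

\textbf{Lattice Isomorphism.} Gaussian sampling gives worst-case to average-case reductions among Gram matrices of a lattice~\cite{dvw,bgps}, and we borrow this idea. Collecting basis vectors by symmetry also appears in~\cite{jiang}. What is new here is that this lattice problem is both necessary and sufficient for inverting a graph kernel.

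\textbf{Probabilistic Tools.} Lemma~\ref{lem:span} uses the sparse basis method of Golovnev, Regev and Weinstein~\cite{grw}. Lemma~\ref{lem:int} uses the zero-pattern argument of R\'onyai, Babai and Ganapathy~\cite{rbg}, in a form valid over all fields at once that is due in essence to Nelson~\cite{nelson}.

\section{Conclusion}
We studied what a random walk kernel reveals about a team. We showed that (1) walks of length $(2+o(1))\log_lt$ are necessary and sufficient to determine a typical team, (2) the team can be recovered by solving lattice isomorphism, and (3) for Gaussian teams, every method of recovery solves that problem in the worst case. The kernel therefore retains all the information in a typical team, but for Gaussian teams, extracting it is exactly as hard as undoing a rotation of the integer lattice.

\appendix
\subsection{Proof of Lemma~\ref{lem:span}}
We work over $\F_2$, since integer vectors that span modulo $2$ also span over $\Q$. The \emph{weight} of a vector is its number of nonzero coordinates. Put $\nu=\lceil t^{4/5}\rceil$ and $\rho=2\nu$. There are at most $(t+1)^\rho=2^{o(t)}$ vectors of weight at most $\rho$.

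Generate the noise as follows. Put each pair into a graph $H$ independently with probability $2\epsilon$. On $H$, let $\xi_{ij}$ be a fair bit. Off $H$, let it have mean $(\mathbb E\xi_{ij}-\epsilon)/(1-2\epsilon)$. Given $H$ and the noise off $H$, the matrix $A$ is uniform on a coset of the space $\mathcal M$ of symmetric zero-diagonal matrices supported on $H$.

\textsc{Step 1: covers.} \emph{With probability $1-e^{-\Omega(t^{2/5})}$, the following holds. For every symmetric zero-diagonal $Z$ of rank at most $t^{3/5}$ that vanishes on $H$, there is a set $J$ with $|J|\le\rho$ such that $Z[J^c,J^c]=0$.}

We use these facts from~\cite[Corollary 1, Lemmas 3 and 4]{grw}. Let a square matrix over $\F_2$ have unit diagonal, and rank at most $\theta$ times its order. Then it has a principal submatrix of some order $n$ and rank $k\le\theta n$, with $\eta\ge n^2/(4k)$ ones, that has a row basis and a column basis with at most $2\theta\eta$ ones each. For given $n,k,\eta$, at most $(2n)^{12\theta\eta}$ matrices have such bases.

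If $Z$ has no set $J$ as claimed, its support contains a matching of size $\nu$. The two sides of the matching index a submatrix with unit diagonal, to which the facts apply with $\theta=t^{-1/5}$. They give $n\le4\theta\eta$ and, since $k\ge1$, also $\eta\ge1/(4\theta^2)$. The $\eta$ ones lie on distinct pairs, all outside $H$. For given $n,k,\eta$, such a submatrix exists with probability at most
\[
t^{2n}(2t)^{12\theta\eta}(1-2\epsilon)^\eta\le(2t)^{20\theta\eta}e^{-2\epsilon\eta}\le e^{-\epsilon t^{2/5}/4}.
\]
Summing over at most $t^4$ triples proves the claim. In Steps 2 and 3 we fix such an $H$ and the noise off $H$.

\textsc{Step 2: fresh randomness.} Call a list of vectors \emph{spread} if every nontrivial linear combination has weight greater than $\rho$. Consider lists of at most $t^{3/5}/2$ vectors. \emph{Conditioned on $Au_1,\dots,Au_n$:}
\begin{itemize}
\item[(i)] \emph{If $(u_1,\dots,u_n,v)$ is spread, then $Av$ takes each value with probability at most $2^{-t+o(t)}$.}
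\item[(ii)] \emph{If $(u_1,\dots,u_n,f_1,\dots,f_k,g_1,\dots,g_k)$ is spread, then the $k^2$ bits $f_i^TAg_j$ are independent and uniform.}
\end{itemize}

Write $u\wedge v=uv^T+vu^T$. For $M\in\mathcal M$ we have $u^TMv=\sum_{i<j}(u\wedge v)_{ij}M_{ij}$. After conditioning, $A$ is uniform on a coset of $\{M\in\mathcal M:Mu_i=0\text{ for all }i\}$. The linear functional with coefficient matrix $Z_0$ is constant on this coset exactly when
\[
Z=Z_0+\textstyle\sum_iu_i\wedge y_i
\]
vanishes on $H$ for some vectors $y_i$. In both cases below, $Z$ has rank at most $t^{3/5}$, so Step~1 supplies a set $J$. A spread list remains independent when the coordinates in $J$ are deleted. It therefore has a dual list supported outside $J$.

For (i), suppose $y^TAv$ is constant, and take $Z_0=v\wedge y$. Let $\phi$ be the vector dual to $v$. Then $Z\phi$ is supported in $J$, and
\[
Z\phi=y+(y^T\phi)v+\textstyle\sum_i(y_i^T\phi)u_i .
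\]
So $y$ is within distance $\rho$ of the span of the list. There are only $2^{o(t)}$ such $y$. Hence $Av$ is uniform on an affine space of codimension $o(t)$.

For (ii), suppose $\sum c_{ij}f_i^TAg_j$ is constant, and take $Z_0=\sum c_{ij}f_i\wedge g_j$. If $\phi_i$ and $\psi_j$ are dual to $f_i$ and $g_j$, then $c_{ij}=\phi_i^TZ\psi_j=0$.

Both statements remain valid when each vector is chosen as a function of the earlier answers.

\textsc{Step 3: two trees.} Put $j_0=\lceil1/\beta\rceil$ and $d=\lceil\frac12\log_lt\rceil+j_0+1$, so that $h=2d+2$. Let $\mathcal P_k$ be the span of the pinned vectors of length at most $k$. Let $u=D_1x$, which is the indicator of $V_1$ modulo $2$. Fix a vector $z$, supported on one class, such that $(u,z)$ is spread. We show that
\begin{equation}\label{eq:z}
\Pr[z\perp\mathcal P_{2d+1}]\le2^{-t+o(t)} .
\end{equation}

Start a list with the roots $u$ and $z$, at depth $0$. In breadth-first order, \emph{query} each listed vector $v$ of depth less than $d$ by revealing $Av$. For each skill $b$, append $D_bAv$ as a child of $v$ if the list stays spread. Otherwise record a \emph{collision} of cost $t_b$. The list has $O(\sqrt t)$ vectors, so Step~2 applies throughout.

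Every listed vector is supported on one class. Thus $D_bAv$ collides exactly when it lies within distance $\rho$ of the span of the earlier listed vectors on $V_b$. This set of values is known before the query and has size $2^{o(t)}$. By (i), given the past, all skills in a set $I$ collide at a given query with probability at most $2^{-\sum_{b\in I}t_b+o(t)}$.

If the total cost is at least $t$, then some set of at most $j_0$ collisions already has cost at least $t$. There are $t^{O(1)}$ ways to position such a set. So the total cost is less than $t$, except with probability $2^{-t+o(t)}$.

In that case there are fewer than $j_0$ collisions, and some skill $b^*$ has none. Every queried vector has a child on $V_{b^*}$, so the levels of each tree never shrink. They grow by a factor $l$ at all but at most $j_0$ steps. At depth $d$, each tree therefore has at least $l^{d-1-j_0}\ge\sqrt t$ vectors on $V_{b^*}$, none of them queried.

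Take $k=\lceil\sqrt t\,\rceil$ such vectors $f_i$ from the tree of $z$, and $k$ such vectors $g_j$ from the tree of $u$. Since $A$ is symmetric, $f_i^TAg_j=z^Tv_\alpha$ for a sequence $\alpha$ of length $2d+1$. This sequence has two consecutive copies of $b^*$, so it is pinned. By (ii), these bits all vanish with probability $2^{-k^2}\le2^{-t}$. This proves~\eqref{eq:z}.

\textsc{Step 4: conclusion.} At most $l\,2^{(1-\beta)t}$ vectors are supported on one class. By~\eqref{eq:z}, except with probability $e^{-\Omega(t)}$, every such vector orthogonal to $\mathcal P_{2d+1}$ lies in the set $E$ of vectors within distance $\rho$ of $0$ or $u$. Note that $|E|=2^{o(t)}$.

Suppose that $\mathcal P_h$ is not the whole space. It is a direct sum over the classes, so some $z\ne0$ supported on a single class $V_a$ is orthogonal to it. Then $z\in E$. For $b\neq a$, the vector $D_bAz$ is orthogonal to $\mathcal P_{2d+1}$, so it also lies in $E$.

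Now drop the conditioning on $H$. For fixed $z\ne0$ on $V_a$, the $t_b$ coordinates of $D_bAz$ are independent, and each takes any given value with probability at most $1-\epsilon$. So such a $z$ exists with probability at most $|E|^2(1-\epsilon)^{\beta t}=e^{-\Omega(t)}$. Adding the failure probability of Step~1 completes the proof. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:int}}
Call an integer polynomial \emph{$\Delta$-bounded} if its degree is at most $\Delta$ and the absolute values of its coefficients sum to at most $2^\Delta$. A product of $k$ such polynomials is $k\Delta$-bounded. A determinant of order $k$ with such entries is $k(\Delta+\log_2k)$-bounded. All polynomials constructed below are $t^{O(1)}$-bounded.

\textsc{Step 1: a sieve over all fields.} \emph{Let $f_1,\dots,f_n$ be $\Delta$-bounded polynomials in $d\ge0$ variables. As $F$ ranges over all fields and $y$ over $F^d$, there are at most $(n\Delta+1)^{d+1}$ different sets $\{j:f_j(y)\ne0\}$.}

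List these sets $S_1,S_2,\dots$ by non-increasing size, with witnesses $y^{(1)},y^{(2)},\dots$, and put $g_i=\prod_{j\in S_i}f_j$. Then $g_i(y^{(i)})\ne0$, while $g_k(y^{(i)})=0$ for $k<i$. So $g_i$ is not an integer combination of its predecessors.

The coefficient vectors of the $g_i$ thus generate a strictly increasing chain of sublattices of $\Z^{n'}$, where $n'\le(n\Delta+1)^d$. At most $n'$ steps raise the rank, and each multiplies the covolume by at most $2^{n\Delta}$. Every other step at least halves the covolume. The covolume starts at $1$ and never drops below $1$. So there are at most $n'(1+n\Delta)$ steps, as claimed.

We apply this as follows. Select $n$ noise bits $\xi_j$ and condition on all the others. Let $f_j$ be $t^{O(1)}$-bounded polynomials in $d$ variables that do not depend on the selected bits. Consider the event that, at some point $y$ over some field, each $f_j(y)$ is a nonzero scalar times $\xi_j$. The bits are then determined by the set $\{j:f_j(y)\ne0\}$. So the event has probability at most
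\begin{equation}\label{eq:sieve}
t^{O(d+1)}e^{-\epsilon n}.
\end{equation}

\textsc{Step 2: eigenspaces are small.} \emph{With probability $1-e^{-\Omega(t)}$, each block $M=A[V_a,V_a]$ has all its eigenspaces of dimension at most $g=\lfloor\sqrt t\rfloor$, over every field.}

Suppose $M-\lambda$ has nullity $k>g$. A symmetric matrix has a nonsingular principal submatrix of order equal to its rank. Choose one, $M[I,I]-\lambda$, and put $J=V_a\setminus I$, so that $|J|=k$. The Schur complement vanishes, so for distinct $i,j\in J$,
\[
M[i,j]=M[i,I]\,(M[I,I]-\lambda)^{-1}M[I,j].
\]
Subtract $A^0_{ij}$ and clear the determinant. This puts the $\binom k2$ noise bits inside $J$ in the form required by~\eqref{eq:sieve}, with the single variable $\lambda$. The total probability is at most
\[
\sum_{k>g}t^{k+O(1)}e^{-\epsilon\binom k2}=e^{-\Omega(t)}.
\]
In Steps 3 and 4 we fix diagonal blocks with this property.

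\textsc{Step 3: templates.} \emph{For each block $M$ and each $k\ge1$, there is a list of $t^{O(kg)}$ polynomial matrices, each in at most $k(g+1)$ variables, with the following property. Every $k$-dimensional $M$-invariant subspace, over any algebraically closed field, has a basis obtained by evaluating one of them.}

Take a Jordan basis $u_1,\dots,u_k$ of the subspace, so that $(M-\lambda_j)u_j=\gamma_ju_{j-1}$ with $\gamma_j\in\{0,1\}$ and $u_0=0$. By Step~2, there is a set $J_j$ of size at most $g$ whose complement $I_j$ makes $M[I_j,I_j]-\lambda_j$ nonsingular. The vector $u_j[I_j]$ is then the unique solution of
\[
(M[I_j,I_j]-\lambda_j)\,u_j[I_j]=\gamma_ju_{j-1}[I_j]-M[I_j,J_j]u_j[J_j].
\]
Multiply $u_j$ by the nonzero scalar $\prod_{i\le j}\det(M[I_i,I_i]-\lambda_i)$. By Cramer's rule and induction, the result is a polynomial in the variables $\lambda_i$ and $u_i[J_i]$, $i\le j$. Each step adds only $t^{O(1)}$ to the bound $\Delta$. The polynomials depend only on $M$ and on the choices $(J_j,\gamma_j)$, of which there are $t^{O(kg)}$.

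\textsc{Step 4: no invariant subspace.} \emph{With probability $1-e^{-\Omega(t)}$, over no algebraically closed field $F$ is there a proper nonzero subspace $U=\bigoplus_aU_a$ with $U_a\subseteq F^{V_a}$ and $AU\subseteq U$.}

For such a $U$, put $k=\max_a\min(\dim U_a,\,t_a-\dim U_a)$. If $k=0$, some block $A[V_b,V_a]$ with $a\ne b$ vanishes over $F$. By~\eqref{eq:sieve} with $d=0$, this has probability $e^{-\Omega(t^2)}$.

Let $k\ge1$ be attained at $a$, and take $b\ne a$. Since $A$ is symmetric, $U^\perp$ is a subspace of the same kind with the same $k$. So we may assume that $k'=\dim U_b\le t_b/2$. Then $k'\le k\le\dim U_a$. Choose a $k$-dimensional subspace of $U_a$ that is invariant under $A[V_a,V_a]$. Let $P_a$ be a basis of it and $P_b$ a basis of $U_b$, both obtained from templates. Choose row sets $I$ and $I'$ such that $P_a[I,:]$ and $P_b[I',:]$ are invertible.

Put $X=A[V_b,V_a]$ and $\bar I=V_a\setminus I$. The columns of $XP_a$ lie in $U_b$. Hence, for $i\in V_b\setminus I'$,
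\begin{multline*}
X[i,I]=\Big(P_b[i,:]\,P_b[I',:]^{-1}X[I',:]P_a\\
-X[i,\bar I]\,P_a[\bar I,:]\Big)P_a[I,:]^{-1},
\end{multline*}
where the first term is absent if $k'=0$. The right side involves no entry of $X[V_b\setminus I',I]$. Subtract the entries of $A^0$ and clear the two determinants. Then~\eqref{eq:sieve} applies with $n=(t_b-k')k\ge\beta tk/2$ and $d\le2k(g+1)$. For each $k$ there are $t^{O(kg)}$ choices of $a,b,k',I,I'$ and templates. Since $g\log t=o(t)$, the total probability is at most
\[
\sum_{k\ge1}t^{O(kg)}e^{-\epsilon\beta tk/2}=e^{-\Omega(t)}.
\]

\textsc{Step 5: conclusion.} Suppose that the pinned vector $D_1AD_1x$ vanishes modulo a prime $p$. Some $i\in V_1$ has $x_i\not\equiv0\pmod p$. For each $j\in V_1\setminus\{i\}$, coordinate $j$ then expresses $x_i\xi_{ij}$ modulo $p$ in terms of noise bits not incident to $i$. By~\eqref{eq:sieve} with $d=0$ and a union bound over $i$, such a prime exists with probability $e^{-\Omega(t)}$.

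So, with probability $1-e^{-\Omega(t)}$, for every prime $p$ the pinned vectors span a nonzero subspace of $\overline{\F}_p^{\,t}$. This subspace is a direct sum over the classes and is invariant under $A$. By Step~4 it is the whole space. A subgroup of $\Z^t$ that spans modulo every prime equals $\Z^t$, which proves (G2). \hfill$\square$

\end{document}
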